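# Sharp thresholds for $\ell_1/\ell_2$ sparse signal recovery with coherent oversampled DCT matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio of the $\ell_1$ and $\ell_2$ norms is recommended for coherent sensing matrices and signals of high dynamic range. The evidence comes mainly from experiments with oversampled discrete cosine transform (DCT) matrices, for which the known recovery guarantees give almost nothing. For every oversampling factor $F>2$ and for signals made of well-separated clusters, we determine when $\ell_1/\ell_2$ recovery succeeds. We find a sharp criterion for the signal to be a local minimizer. At high dynamic range, the same criterion decides whether the parameterized proximal-gradient algorithm (PPGA), started from the $\ell_1$ solution, recovers the signal. This gives the two-point resolution limit of PPGA in closed form, up to one grid point. Next to strong spikes of equal size, weak spikes of either sign are resolved beyond distance $F/4$, whereas $\ell_1$ minimization needs $F/2$. Global minimization behaves very differently: it fails once the $\ell_1/\ell_2$ ratio of the signal exceeds a sharp constant, which is at most $\sqrt{3F/(F-2)}$ and does not grow with the number of measurements.

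## 1. Introduction

Compressed sensing reconstructs a vector $x\in\mathbb R^n$ with at most $s$ nonzero entries from $m\ll n$ measurements $b=Ax+e$, where $\|e\|_2\le\epsilon$. The standard decoder is
$$\min\{\|y\|_1:\|Ay-b\|_2\le\epsilon\}.\tag{1}$$
It is stable when $A$ has the restricted isometry property [4].

A popular nonconvex substitute for the $\ell_1$ norm is the scale-invariant function $\rho(y):=\|y\|_1/\|y\|_2$; see [10, 11, 13, 15]. Zhang, Liu and Li [16] confined the variable to a ball, which gives
$$\min\{\rho(y):\|Ay-b\|_2\le\epsilon,\ 0<\|y\|_2\le d\}.\tag{2}$$
They approximated (2) by the penalty problem
$$\min\Big\{Q_\lambda(y):=\frac{\lambda\|y\|_1+\Psi(y)}{\|y\|_2}:0<\|y\|_2\le d\Big\},\qquad \Psi(y):=\tfrac12(\|Ay-b\|_2-\epsilon)_+^2,\tag{3}$$
and proved that their algorithm PPGA converges to a stationary point of (3). Whether this point is close to $x$ was examined numerically.

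The central experiments of [10, 11, 16] use the oversampled DCT matrix
$$A_{ij}=m^{-1/2}\cos(j\omega_i),\qquad \omega_1,\dots,\omega_m\ \text{independent and uniform on }[0,2\pi/F],\tag{4}$$
whose coherence increases with $F$. Particularly good results are reported for signals of high dynamic range [11].

The available theory does not account for these observations. Local optimality of $x$ was proved under strengthened null space properties by Rahimi, Wang, Dong and Lou [10] and by Xu, Narayan, Tran and Webster [12]. Global optimality is known when $\rho>3\sqrt s$ on $\ker A\setminus\{0\}$ [12, Theorem 4.1]; see [14] for a recent null space criterion for more general ratios. For $F>2$ and $m\ll n$, null space properties fail once $s$ exceeds a constant, as Lemma 2 below shows.

For low-frequency data, problem (1) is understood through band-limited dual certificates [3], and it cannot recover close spikes of opposite signs [6]. Numerical gains of other nonconvex penalties in that situation were reported in [9]. We know of no earlier proof of such a gain for an $\ell_1/\ell_2$ algorithm.

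We analyze (2), (3) and PPGA for the matrix (4), with $F>2$ fixed and
$$Cs\log(en)\log^2(es)\le m\le n/C.$$
The support of $x$ consists of clusters of bounded width, separated by a large constant that is independent of $s,m,n$. Put
$$\theta(x):=\frac{\|x\|_2^2}{\|x\|_1},\qquad \kappa(x):=\frac{\|x\|_\infty}{\theta(x)}.$$
The quantity $\kappa$ appears in a sufficient condition in [12]. Our results are the following.

(i) The signal is a strict local minimizer if a number $\beta(x)$, computed cluster by cluster, is below $1$. It is not even stationary if $\beta(x)$ is above $1$ (Theorem 1). For isolated spikes the threshold is $\kappa(x)=\nu_\infty$, where $1+\cosh(2\pi/F)\le\nu_\infty\le 2F/(F-2)$. As $s\to\infty$, the high-dynamic-range test signals of [11, 16] stay below this threshold, and Gaussian amplitudes exceed it.

(ii) When one entry dominates each cluster, the same criterion decides whether PPGA, started from a solution of (1), recovers $x$ (Theorem 3). A weak entry $x_{t'}$ next to a strong entry $x_t$ has resolution limit
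$$\frac F{2\pi}\arccos\Big(\operatorname{sign}(x_tx_{t'})\Big(1-\frac{|x_t|}{\theta(x)}\Big)\Big),$$
up to one grid point (Theorem 4). In particular, PPGA recovers signals on which $\ell_1$ minimization fails.

(iii) For isolated spikes and large $d$, global optimality has the sharp threshold $\rho(x)=\nu_2$, where $2<\nu_2^2\le3F/(F-2)$. For $\rho(x)\gg\nu_2$, the ball in (2) restores global optimality only if $d$ equals $\|x\|_2$ up to a relative error of order $\rho(x)^{-2}$, and this order is exact (Theorem 2).

Section 2 collects notation and the results we quote. Section 3 describes the null space of (4). Local and global minimizers are treated in Section 4, and PPGA in Section 5. Section 6 contains the applications, and Section 7 concludes.

## 2. Notation and preliminaries

We fix $F>2$ and set $\sigma:=2\pi/F\in(0,\pi)$. All constants may depend on $F$. Sequences are real and indexed by $\mathbb Z$. With $\mathbb Z_+:=\{1,2,\dots\}$, elements of $\mathbb R^n$ and $\ell_1(\mathbb Z_+)$ are extended by zero. We write $h_T$ for the restriction of $h$ to $T$, $T^c:=\mathbb Z\setminus T$, $\mathbf e_j$ for the unit sequences, and $\hat h(\omega):=\sum_jh_je^{-ij\omega}$.

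For $x\ne0$ with support $S$, let
$$v(x):=\operatorname{sign}(x)-x/\theta(x).$$
Note that $\theta(x)=\|x\|_2/\rho(x)\le\|x\|_\infty$. The directional derivative of $\rho$ at $x$ along $h$ is $(\langle v(x),h\rangle+\|h_{S^c}\|_1)/\|x\|_2$, as in [12, Remark 3.5]. Convexity of $\|\cdot\|_1$ and the bound $\|x+h\|_2\le(\|x+h\|_2^2+\|x\|_2^2)/(2\|x\|_2)$ give
$$\|x+h\|_1-\rho(x)\|x+h\|_2\ge\langle v(x),h\rangle+\|h_{S^c}\|_1-\frac{\|h\|_2^2}{2\theta(x)}.\tag{5}$$

### 2.1 High-pass sequences

Define
$$\mathcal H:=\{g\in\ell_1(\mathbb Z):\hat g=0\text{ on }[-\sigma,\sigma]\},\qquad \mathcal H_+:=\{g\in\ell_1(\mathbb Z_+):\operatorname{Re}\hat g=0\text{ on }[0,\sigma]\}.$$
The first space will model $\ker A$ in the interior of $\{1,\dots,n\}$, and the second near its left end. Neither contains a nonzero finitely supported sequence. The two thresholds are
$$\nu_2:=\inf_{0\ne g\in\mathcal H\cup\mathcal H_+}\frac{\|g\|_1}{\|g\|_2},\qquad \nu_\infty:=\inf_{0\ne g\in\mathcal H}\frac{\|g\|_1}{\|g\|_\infty}\ge\nu_2.$$

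For $0<\gamma\le\pi$, let $\Phi_\gamma(j):=(1-\cos\gamma j)/(\pi\gamma j^2)$, with $\Phi_\gamma(0):=\gamma/(2\pi)$, be the Fejér sequence. It is even and nonnegative, has sum $1$, and satisfies $\hat\Phi_\gamma(\omega)=(1-|\omega|/\gamma)_+$ on $[-\pi,\pi]$. Since $(1-\cos t)/t^2$ has bounded variation,
$$\|\Phi_\gamma(\cdot-j)-\Phi_\gamma\|_1=O(\gamma|j|).\tag{6}$$
The sequence $f_j:=(-1)^j\Phi_{\pi-\sigma}(j)$ belongs to $\mathcal H$, and
$$\hat f\ge0,\qquad\|f\|_1=1,\qquad f_0=\frac{F-2}{2F},\qquad\|f\|_2^2=\frac{F-2}{3F}.\tag{7}$$

For a finite set $T\subset\mathbb Z$ and $v\in\mathbb R^T$, put
$$\beta(T,v):=\sup\{\langle v,g_T\rangle:g\in\mathcal H,\ \|g_{T^c}\|_1\le1\}.$$
This is finite, because $\max_{|\omega|\le\sigma}|\widehat{g_T}(\omega)|\le\|g_{T^c}\|_1$ for $g\in\mathcal H$ and the left side is a norm of $g_T$. It is positive for $v\neq0$, because $v*f\in\mathcal H$ and $\langle v,v*f\rangle>0$. Thus $\beta(T,\cdot)$ is a norm. By translation invariance, for each $W\ge0$ there is $B=B(W)\ge1$ such that
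$$B^{-1}\|v\|_\infty\le\beta(T,v)\le B\|v\|_\infty\quad\text{whenever }\operatorname{diam}T\le W.\tag{8}$$
Directly from the definitions,
$$\beta(\{t\},v)=|v|/(\nu_\infty-1).\tag{9}$$

**Definition 1.** Let $L>W\ge0$. A nonempty set $S\subseteq\{1,\dots,n\}$ is *$(W,L)$-clustered* if $S=T_1\cup\dots\cup T_p$ with $\operatorname{diam}T_i\le W$, $\min T_1\ge L$ and $\min T_{i+1}-\max T_i\ge L$. For $v$ supported in $S$, set $\beta_S(v):=\max_i\beta(T_i,v_{T_i})$. For $x$ with support $S$, set $\beta(x):=\beta_S(v(x))$.

### 2.2 A sampling inequality

For $h\in\ell_1(\mathbb Z_+)$ and $0<\sigma'\le\sigma$, define
$$[h]_{\sigma'}:=\Big(\frac1\sigma\int_0^{\sigma'}(\operatorname{Re}\hat h(\omega))^2\,d\omega\Big)^{1/2}.$$
Then $[h]_\sigma^2=\mathbb E\|Ah\|_2^2$ for $h\in\mathbb R^n$. We call $A$ *$(s,\tau)$-regular* if
$$[h]_\sigma\le\sqrt2\,\|Ah\|_2+\tau\|h\|_1/\sqrt s\qquad\text{for all }h\in\mathbb R^n.$$
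Randomness enters only through the following result.

**Proposition 1** ([2, Theorem 1.1]). *There are absolute constants $k_0,k_1,k_2>0$ with the following property. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in[-1,1]^n$. Let $\mathcal T\subseteq\{h:\|h\|_1\le\sqrt{s'}\}$, $0<\delta<k_0$ and $m\ge k_1\delta^{-2}s'\log(en)\log^2(s'/\delta)$. With probability at least $1-2e^{-\delta^2m/s'}$,*
$$\sup_{h\in\mathcal T}\Big|\frac1m\sum_i\langle h,X_i\rangle^2-\mathbb E\langle h,X\rangle^2\Big|\le k_2\delta\Big(1+\sup_{h\in\mathcal T}\mathbb E\langle h,X\rangle^2\Big).$$

**Lemma 1.** *For $\tau\in(0,1)$ there is $C$ such that, if $m\ge Cs\log(en)\log^2(es)$, the matrix (4) is $(s,\tau)$-regular with probability at least $1-2e^{-m/(Cs)}$.*

*Proof.* Apply Proposition 1 with $s'=s/\tau^2$, $\mathcal T=\{h:\|h\|_1\le\sqrt{s'},\ [h]_\sigma\le1\}$ and a fixed $\delta\le1/(4k_2)$. If $[h]_\sigma>\tau\|h\|_1/\sqrt s$, then $h/[h]_\sigma\in\mathcal T$. On the event of Proposition 1 this gives $\|Ah\|_2^2\ge[h]_\sigma^2/2$. ∎

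### 2.3 The algorithm PPGA

Let $\iota$ be the indicator function of $\{y:\|y\|_2\le d\}$. Given $x^0$ with $0<\|x^0\|_2\le d$ and step sizes $0<\underline\alpha\le\alpha_k\le\overline\alpha<\|A\|_2^{-2}$, PPGA computes
$$x^{k+1}\in\operatorname{prox}_{\alpha_k(\lambda\|\cdot\|_1-Q_\lambda(x^k)\|\cdot\|_2+\iota)}\big(x^k-\alpha_k\nabla\Psi(x^k)\big).$$

**Proposition 2** ([16, Proposition 5, Theorems 3 and 7]). *A point $y$ with $0<\|y\|_2<d$ is stationary for (3) if and only if*
$$0\in\lambda\,\partial\|y\|_1+\nabla\Psi(y)-Q_\lambda(y)\,y/\|y\|_2.\tag{10}$$
*If $\|b\|_2>\epsilon$, the iterates of PPGA are nonzero, converge to a stationary point of (3), and satisfy*
$$Q_\lambda(x^{k+1})+\frac{1/\alpha_k-\|A\|_2^2}{2\|x^{k+1}\|_2}\|x^{k+1}-x^k\|_2^2\le Q_\lambda(x^k).\tag{11}$$

Relation (10) says that $y$ minimizes the convex function $\lambda\|\cdot\|_1+\Psi-Q_\lambda(y)\langle y,\cdot\rangle/\|y\|_2$, whose value at $y$ is zero. Evaluate this function at a point $x$ with $\|Ax-b\|_2\le\epsilon$ and $\langle x,y\rangle>0$. This gives the second inequality in
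$$\rho(y)\le\frac{Q_\lambda(y)}\lambda\le\frac{\|x\|_1\|y\|_2}{\langle x,y\rangle},\tag{12}$$
and the first holds because $\Psi\ge0$.

## 3. The null space of the oversampled DCT matrix

We compare $\ker A$ with $\mathcal H$ and $\mathcal H_+$ in both directions. Each comparison loses an arbitrarily small amount, which is why the thresholds are sharp.

### 3.1 High-pass sequences are close to null vectors

The first lemma holds for every choice of frequencies.

**Lemma 2.** *Let $g\in\mathcal H\cup\mathcal H_+$ and $\eta>0$. There is $C=C(g,\eta)$ such that the following hold for all $m$ and all $\omega_1,\dots,\omega_m\in[0,\sigma]$.*

*(i) If $g\in\mathcal H$ and $t\in[Cm,n-Cm]$ is an integer, some $h\in\ker A$ satisfies $\|h-g(\cdot-t)\|_1\le\eta$.*

*(ii) If $g\in\mathcal H_+$ and $n\ge Cm$, some $h\in\ker A$ satisfies $\|h-g\|_1\le\eta$.*

*Proof.* For $g\in\mathcal H$ we construct a real $g'$, supported in $[-N,N]$ with $N=O(m)$, such that $\|g'-g\|_1\le\eta$ and $\widehat{g'}(\pm\omega_i)=0$ for all $i$. Its translates prove (i).

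We first widen the spectral gap by the classical Wiener–Ditkin argument (see [7]). Let $0<4\gamma<\min\{\sigma,\pi-\sigma\}$ and $V:=2\Phi_{4\gamma}-\Phi_{2\gamma}$, so that $\hat V=1$ on $[-2\gamma,2\gamma]$. The transform of $g-g*(2\cos(\sigma\,\cdot)V)$ vanishes on $[-\sigma-2\gamma,\sigma+2\gamma]$. Since $\hat g(\pm\sigma)=0$,
$$\|g*(e^{\pm i\sigma\cdot}V)\|_1\le\sum_j|g_j|\,\|V(\cdot-j)-V\|_1.$$
The right side tends to $0$ with $\gamma$, by (6) and dominated convergence. We may therefore assume that $\hat g=0$ on $[-\sigma-2\gamma,\sigma+2\gamma]$.

Next we truncate. Let $u_j:=g_j\binom{2N}{N+j}/\binom{2N}N$, so that $u\to g$ in $\ell_1$ as $N\to\infty$. For complex $z$,
$$\hat u(z)=\frac{4^N}{\binom{2N}N}\cdot\frac1{2\pi}\int_{-\pi}^\pi\hat g(\xi)\cos^{2N}\frac{z-\xi}2\,d\xi.\tag{13}$$
If $|\operatorname{Re}z|\le\sigma+\gamma$, $|\operatorname{Im}z|\le\gamma/2$ and $\hat g(\xi)\ne0$, then
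$$\big|\cos\tfrac{z-\xi}2\big|^2\le1-\sin^2(\gamma/2)+\sinh^2(\gamma/4)=:q<1.$$
Hence $U(\zeta):=\sum_ju_j\zeta^j$ is bounded by $(2N+1)\|g\|_1q^N$ on the corresponding annular sector of points $\zeta=e^{-iz}$. The boundary of this sector is at distance at least $d_0\in(0,1]$ from the arc $\{e^{i\omega}:|\omega|\le\sigma\}$, with $d_0$ independent of $m$ and $N$.

Let $\zeta_1,\zeta_2,\dots$ be the distinct numbers among the $e^{\pm i\omega_i}$; there are at most $2m$ of them. The polynomial interpolating $U$ at these points is real, and its Newton form is
$$P(\zeta)=\sum_lU[\zeta_1,\dots,\zeta_l]\prod_{k<l}(\zeta-\zeta_k).$$
Cauchy's formula bounds the $l$-th divided difference by $C'(2N+1)q^Nd_0^{-l}$. The coefficients of the $l$-th product have $\ell_1$ norm at most $2^{l-1}$. Thus the coefficients of $P$ have $\ell_1$ norm at most $C'(2N+1)q^N(2/d_0)^{2m}$. If $N$ is a large multiple of $m$, this is as small as we wish, uniformly in $m$. The coefficient sequence of $U-P$ is the required $g'$.

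For (ii), the even extension $G$ of $g$ lies in $\mathcal H$ and has $G_0=0$. Construct $G'$ and $f'$ as above, with $f$ from (7), and replace them by their even parts. The sequence $G'-(G'_0/f'_0)f'$ is even and vanishes at $0$, and its transform vanishes at each $\omega_i$. Its restriction to $\mathbb Z_+$ therefore lies in $\ker A$ when $n\ge N$. This restriction is within $\eta$ of $g$ if both approximations are accurate enough. ∎

### 3.2 Null vectors are locally close to high-pass sequences

Call a sequence $(h^k)$ in $\ell_1(\mathbb Z_+)$ *admissible* if it is bounded in $\ell_1$ and $[h^k]_{\sigma_k}\to0$ for some $\sigma_k\le\sigma$ with $\sigma_k\to\sigma$.

**Lemma 3.** *Let $(h^k)$ be admissible. If $h^k\to g$ pointwise, then $g\in\mathcal H_+$. If $t_k\to\infty$ and $h^k(t_k+\cdot)\to g$ pointwise, then $g\in\mathcal H$.*

*Proof.* Let $\psi$ be a real sequence with $\hat\psi\in C_c^\infty(-\sigma,\sigma)$, and put $\psi^t_j:=\psi_{j-t}+\psi_{-j-t}$. The sequence $\psi^t$ is even. Its transform is supported in $\operatorname{supp}\hat\psi$ and bounded uniformly in $t$. Therefore
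$$\langle h^k,\psi^t\rangle=\frac1\pi\int_0^\sigma\widehat{\psi^t}\,\operatorname{Re}\widehat{h^k}\,d\omega\to0$$
uniformly in $t$. In the first case, $t=0$ shows that the even extension of $g$ is orthogonal to every such $\psi$. In the second case, $t=t_k$ and $\psi\in\ell_1$ show that $g$ itself is. Both claims follow, since $\hat g$ is continuous. ∎

We deduce stable forms of the inequalities that define $\nu_2$ and $\beta$. The first uses the concentration-compactness method [1, 8].

**Lemma 4.** *Given $W\ge0$ and $\eta>0$, there are $\sigma'\in(0,\sigma)$, $C_1$ and $L_1$ such that every $h\in\ell_1(\mathbb Z_+)$ satisfies:*

*(i) $\nu_2\|h\|_2\le(1+\eta)\|h\|_1+C_1[h]_{\sigma'}$;*

*(ii) $\langle v,h_T\rangle\le\beta(T,v)\big(\|h_{T^c}\|_1+\eta\|h\|_1+C_1[h]_{\sigma'}\big)$ whenever $\operatorname{diam}T\le W$, $\min T\ge L_1$ and $v\in\mathbb R^T$.*

*Proof.* Both inequalities persist when $\sigma'$ and $C_1$ increase, so we treat them separately.

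(i) Let $M$ be the supremum of $\limsup_k\|h^k\|_2$ over admissible sequences with $\|h^k\|_1\le1$. If (i) failed for all $\sigma'$ and $C_1$, normalized counterexamples would form an admissible sequence and give $M\ge(1+\eta)/\nu_2$. It thus suffices to prove $M\le1/\nu_2$, and we may assume $M>0$.

A diagonal choice gives an admissible sequence with $\|h^k\|_1\le1$ and $\|h^k\|_2\to M$. Choose $t_k$ with $|h^k_{t_k}|=\|h^k\|_\infty\ge\|h^k\|_2^2$. By Lemma 3, one of the following occurs along a subsequence.

- The $t_k$ are bounded and $h^k\to g\in\mathcal H_+\setminus\{0\}$ pointwise. Put $g^k:=g$.
- We have $t_k\to\infty$ and $h^k(t_k+\cdot)\to g\in\mathcal H\setminus\{0\}$ pointwise. Let $g^k$ be the restriction of $g(\cdot-t_k)$ to $\mathbb Z_+$.

In both cases $[g^k]_\sigma\to0$, so $(h^k-g^k)$ is admissible. With $a:=\|g\|_1\in(0,1]$, pointwise convergence gives
$$\limsup_k\|h^k-g^k\|_1\le1-a,\qquad\|h^k-g^k\|_2^2\to M^2-\|g\|_2^2.$$
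Hence $M^2\le a^2/\nu_2^2+M^2(1-a)^2$. This means $M^2(2-a)\le a/\nu_2^2$, so $M\le1/\nu_2$.

(ii) Suppose the claim fails. Only finitely many shapes $T$ occur. We then find a fixed $T$, numbers $t_k\to\infty$ and $\sigma_k\to\sigma$, and $v^k,h^k$ with $\beta(T,v^k)=\|h^k\|_1=1$, such that $u^k:=h^k(t_k+\cdot)$ satisfies
$$\langle v^k,u^k_T\rangle>\|u^k_{T^c}\|_1+\eta+k[h^k]_{\sigma_k}.$$
The left side is at most $B$, so $(h^k)$ is admissible. Along a subsequence, $v^k\to v$ and $u^k\to g\in\mathcal H$ pointwise. Fatou's lemma gives $\langle v,g_T\rangle\ge\|g_{T^c}\|_1+\eta$, which contradicts $\beta(T,v)=1$. ∎

The next lemma distributes the $\ell_1$ mass of a vector among the clusters. The loss does not depend on how many clusters there are.

**Lemma 5.** *Given $W\ge0$ and $\eta>0$, there are $L,\tau,C$ with the following property. Let $A$ be $(s,\tau)$-regular, let $S=T_1\cup\dots\cup T_p$ be $(W,L)$-clustered with $|S|\le s$, and let $h\in\mathbb R^n$. Then there are numbers $\mu_i\ge\|h_{T_i}\|_1$ such that*
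$$\sum_i\mu_i\le(1+\eta)\|h\|_1+C\sqrt s\,\|Ah\|_2,\tag{14}$$
$$\langle v,h_{T_i}\rangle\le\beta(T_i,v)\,(\mu_i-\|h_{T_i}\|_1)\quad\text{for all }i\text{ and }v\in\mathbb R^{T_i},\tag{15}$$
$$\nu_2^2\|h\|_2^2\le\sum_i\mu_i^2.\tag{16}$$

*Proof.* Put $K:=4+2B$ and $\eta_1:=\min\{1/10,\eta/(2K)\}$. Take $\sigma',C_1,L_1$ from Lemma 4 with accuracy $\eta_1$. Let $\Phi:=\Phi_{\sigma-\sigma'}$, choose an integer $R\ge1$ with $\sum_{|j|>R}\Phi(j)\le\eta_1$, and take $L>\max\{W,L_1,2R\lceil1/\eta_1\rceil\}$.

The gap between $T_i$ and $T_{i+1}$ contains a block $[c_i-R,c_i+R)$ carrying at most a fraction $\eta_1$ of the squared $\ell_2$ norm of $h$ on that gap. With $c_0:=0$ and $c_p:=\infty$, define
$$J_i:=\{j\in\mathbb Z:c_{i-1}\le|j|<c_i\},\qquad\chi_i:=\Phi*\mathbf 1_{J_i},\qquad h^i:=\chi_ih.$$
The $\chi_i$ are even and nonnegative, and they sum to $1$. Moreover, $\chi_i\ge1-\eta_1$ at the positive points of $J_i$ outside the blocks, and in particular on $T_i$. Consequently
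$$\sum_i\|h^i\|_1=\|h\|_1,\qquad\sum_i\|h^i\|_2^2\ge(1-\eta_1)^3\|h\|_2^2,\qquad\|h_{T_i}-h^i_{T_i}\|_1\le2\eta_1\|h^i\|_1.\tag{17}$$

Let $u$ be the even extension of $h$, and let $P_t$ be the orthogonal projection of $\ell_2(\mathbb Z)$ onto the frequencies in $[-t,t]$. Then $\|P_tu\|_2^2=(4\sigma/\pi)[h]_t^2$, and $\chi_iu$ is the even extension of $h^i$. Multiplication by a translate of $\Phi$ moves frequencies by at most $\sigma-\sigma'$. Summing over translates, with dominated convergence in $\ell_2$, gives $P_{\sigma'}(\chi_iu)=P_{\sigma'}(\chi_iP_\sigma u)$. Since $\sum_i\chi_i^2\le1$, we obtain $\sum_i[h^i]_{\sigma'}^2\le[h]_\sigma^2$. Regularity then yields
$$\sum_i[h^i]_{\sigma'}\le\sqrt s\,[h]_\sigma\le\sqrt{2s}\,\|Ah\|_2+\tau\|h\|_1.$$

Set $\mu_i:=(1+K\eta_1)\|h^i\|_1+2C_1[h^i]_{\sigma'}$. Then $\mu_i\ge\|h_{T_i}\|_1$ by (17), and (14) holds if $2C_1\tau\le\eta/2$. Inequality (16) follows from Lemma 4(i) and (17), because $(1+\eta_1)(1-\eta_1)^{-3/2}\le1+4\eta_1\le2$. Finally, (8), (17) and Lemma 4(ii) give
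$$\begin{aligned}\langle v,h_{T_i}\rangle&\le\langle v,h^i_{T_i}\rangle+2B\eta_1\beta(T_i,v)\|h^i\|_1\\&\le\beta(T_i,v)\big((1+(3+2B)\eta_1)\|h^i\|_1-\|h_{T_i}\|_1+C_1[h^i]_{\sigma'}\big),\end{aligned}$$
which implies (15). ∎

Lemmas 2 and 5 combine into a two-sided criterion.

**Lemma 6.** *Given $W\ge0$ and $\delta\in(0,1)$, there are positive constants $L,\tau,C,C_0$ and $c_0\le1$ such that the following hold for every $(W,L)$-clustered $S$ and every $v$ supported in $S$.*

*(i) If $\beta_S(v)\le1-\delta$, $|S|\le s$ and $A$ is $(s,\tau)$-regular, then*
$$\langle v,h\rangle+\|h_{S^c}\|_1\ge c_0\|h\|_1-C_0\sqrt s\,\|Ah\|_2\qquad\text{for all }h\in\mathbb R^n.\tag{18}$$

*(ii) If $\beta_S(v)\ge1+\delta$ and this maximum is attained at a cluster in $[Cm,n-Cm]$, then $\langle v,h\rangle+\|h_{S^c}\|_1<0$ for some $h\in\ker A$.*

*Proof.* (i) Apply Lemma 5 with $\eta=c_0:=\delta/(2B+2)$, and call its constant $C_0$. Put
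$$Z:=\|h_{S^c}\|_1+c_0\|h\|_1+C_0\sqrt s\,\|Ah\|_2.$$
Summing (15) and using (14) gives $|\langle u,h\rangle|\le\beta_S(u)Z$ for every $u$ supported in $S$. The choice $u=\operatorname{sign}(h_S)$ yields $\|h\|_1\le(B+1)Z$. The choice $u=v$ yields $\langle v,h\rangle+Z\ge\delta Z\ge2c_0\|h\|_1$, which is (18).

(ii) Fix $\eta>0$ with $(1+\delta)(1-3\eta)>1+\eta$. The unit spheres of the norms $\beta(T,\cdot)$, $T\subseteq[0,W]$, are compact. Hence there is a finite set $\mathcal G\subset\mathcal H$ with the following property: whenever $T\subseteq[0,W]$ and $\beta(T,u)=1$, some $g\in\mathcal G$ has $\|g_{T^c}\|_1\le1$ and $\langle u,g_T\rangle<-1+\eta$. Choose $L$ so that $\sum_{|j|\ge L}|g_j|\le\eta/B$ for all $g\in\mathcal G$.

Let $u:=v/\beta_S(v)$. By (8), $\|u\|_\infty\le B$. Translate the maximizing cluster so that it starts at $0$, select $g\in\mathcal G$ for it, and translate back. Lemma 2 gives $h\in\ker A$ within $\eta/B$ of this translate of $g$. Then $\langle u,h\rangle\le-1+3\eta$ and $\|h_{S^c}\|_1\le1+\eta$, and the claim follows from the choice of $\eta$. ∎

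With $v=\operatorname{sign}(x)$, $\epsilon=0$ and $b=Ax$, Lemma 6 also describes $\ell_1$ minimization. In case (i), $x$ is the unique solution of (1). In case (ii), it is not a solution.

## 4. Local and global minimizers

### 4.1 Values of the thresholds

We use the following dual certificates. Let $q$ be a bounded continuous function on $\mathbb R$ whose Fourier transform has compact support in $(-\sigma,\sigma)$. Then
$$\sum_jq(j)g_j=0\qquad\text{for all }g\in\mathcal H.\tag{19}$$
Indeed, $q=q*\varphi$ for a Schwartz function $\varphi$ with spectrum in $(-\sigma,\sigma)$, and $\sum_jg_j\varphi(j-t)=0$ for all real $t$.

**Proposition 3.** *We have*
$$1+\cosh\frac{2\pi}F\le\nu_\infty\le\frac{2F}{F-2},\qquad\frac F{2(F-2)}\le\nu_2^2\le\frac{3F}{F-2},\qquad\nu_2^2>2.$$
*Both $\nu_\infty$ and $\nu_2^2$ tend to $2$ as $F\to\infty$.*

*Proof.* The upper bounds come from (7). The bound $\nu_2^2\ge F/(2F-4)$ follows from Parseval's identity and $|\hat g|\le\|g\|_1$.

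For $\sigma'<\sigma$, the function $q(t)=\cos(\sigma'\sqrt{t^2-1})$ is entire of exponential type $\sigma'$ and bounded on $\mathbb R$. By the Paley–Wiener–Schwartz theorem, (19) applies. Since $q(0)=\cosh\sigma'$ and $|q(j)|\le1$ for $j\ne0$, we get $(1+\cosh\sigma')|g_0|\le\|g\|_1$ on $\mathcal H$. Translating $g$ and letting $\sigma'\to\sigma$ gives the lower bound on $\nu_\infty$.

On $\mathcal H\setminus\{0\}$ we now have $\rho^2\ge\nu_\infty>2$. An element $g\in\mathcal H_+$ with $\|g\|_1=1$ has sum zero. Its positive and negative parts thus have mass $1/2$ each, and $\|g\|_2^2\le1/2$. If equality were approached along a sequence, each part would concentrate on one coordinate. Lemma 3 would then produce a nonzero element of $\mathcal H\cup\mathcal H_+$ with at most two nonzero entries, which is impossible. Hence $\nu_2^2>2$.

Finally, for $F\ge4$, the sequence $(\mathbf e_0-\mathbf e_1)*(\mathbf e_0-2\Phi_{2\sigma}+\Phi_\sigma)$ lies in $\mathcal H$. By (6), it is within $O(1/F)$ of $\mathbf e_0-\mathbf e_1$ in $\ell_1$. Thus $\nu_2^2\to2$. ∎

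For clusters of two points, the condition $\beta<1$ can be solved up to one grid point.

**Proposition 4.** *Let $\Delta\in\mathbb Z_+$, $T=\{0,\Delta\}$, $v\in[-1,1]^T$ and*
$$\Delta_*(v):=\frac F{2\pi}\,|\arccos v_0-\arccos v_\Delta|.$$
*If $\Delta>\Delta_*(v)$, then $\beta(T,v)<1$. If $\Delta<\Delta_*(v)-1$, then $\beta(T,v)>1$.*

*Proof.* Suppose $\Delta>\Delta_*(v)$. Then $\omega:=(\arccos v_\Delta-\arccos v_0)/\Delta$ satisfies $|\omega|+4\gamma<\sigma$ for some $\gamma>0$. With $k(t):=(\sin(\gamma t)/(\gamma t))^2$, set
$$q(t):=\cos(\arccos v_0+\omega t)\,\big[1-(1-k(t))(1-k(t-\Delta))\big].$$
This function satisfies (19) and equals $v$ on $T$. The bracket lies in $[0,1)$ off $T$ and tends to $0$ at infinity. Hence $\beta(T,v)\le\sup_{j\notin T}|q(j)|<1$.

Now suppose $\beta(T,v)\le1$. Apply the Hahn–Banach theorem to the functional $g_{T^c}\mapsto-\langle v,g_T\rangle$, $g\in\mathcal H$. It gives a sequence $(q_j)$ orthogonal to $\mathcal H$, with $|q_j|\le1$ and $q_T=v$.

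Fix $\sigma''\in(\sigma,\pi)$ and a real even Schwartz function $\varphi$ whose transform equals $1$ on $[-\sigma,\sigma]$ and vanishes outside $[-\sigma'',\sigma'']$. Since $\mathbf e_j-\varphi(j-\cdot)\in\mathcal H$, the function $q(t):=\sum_lq_l\varphi(t-l)$ interpolates $(q_j)$. It is real and bounded on $\mathbb R$, and of exponential type at most $\sigma''$.

For such a function with $|q|\le M$, the Duffin–Schaeffer inequality [5] states that $(q')^2+(\sigma''q)^2\le(\sigma''M)^2$. Thus $\arccos(q/M)$ is $\sigma''$-Lipschitz. Take $M=\sup|q|$ and compare a near-maximum of $|q|$ with the nearest integer. This gives $cM\le1$, where $c:=\cos(\sigma''/2)$. Applying the Lipschitz property to $cq$, with bound $1$, we obtain
$$|\arccos(cv_0)-\arccos(cv_\Delta)|\le\sigma''\Delta.$$
For $0\le\phi\le\pi/2$ we have $\cos\phi\ge c\cos\phi\ge\cos(\phi+\sigma''/2)$. By symmetry, $|\arccos(cz)-\arccos z|\le\sigma''/2$ for all $|z|\le1$. Therefore $\sigma\Delta_*(v)\le\sigma''(\Delta+1)$, and letting $\sigma''\to\sigma$ gives $\Delta\ge\Delta_*(v)-1$. ∎

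### 4.2 Local minimizers

We can now decide whether the ground truth is a local minimizer.

**Theorem 1.** *Given $W\ge0$ and $\delta\in(0,1)$, there are positive constants $L,\tau,c,C$ such that the following hold. Let $x$ have a $(W,L)$-clustered support of size at most $s$, and let $d>\|x\|_2$.*

*(i) If $\beta(x)\le1-\delta$ and $A$ is $(s,\tau)$-regular, then $\rho(y)>\rho(x)$ whenever $Ay=Ax$ and $0<\|y-x\|_2\le c\,\theta(x)$.*

*(ii) If $\beta(x)\ge1+\delta$ and this maximum is attained at a cluster in $[Cm,n-Cm]$, then $\rho$ has a negative directional derivative at $x$ along a vector of $\ker A$. Moreover, one neighborhood of $x$ is free of stationary points of (3) for all $\lambda>0$, $\epsilon\ge0$ and $b$ with $\|Ax-b\|_2\le\epsilon$.*

*(iii) For $W=0$, the inequalities on $\beta(x)$ in (i) and (ii) may be replaced by $\kappa(x)\le\nu_\infty-\delta$ and $\kappa(x)\ge\nu_\infty+\delta$, respectively. In the second case the maximum is attained at an entry of largest modulus.*

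*Proof.* Let $S$ be the support of $x$. For $h\in\ker A$, (5) and (18) give
$$\|x+h\|_1-\rho(x)\|x+h\|_2\ge c_0\|h\|_1-\frac{\|h\|_2^2}{2\theta(x)}.$$
This proves (i) with $c=c_0$.

In (ii), Lemma 6 supplies $h\in\ker A$ with $\langle v(x),h\rangle+\|h_{S^c}\|_1<0$, which is the first assertion. Suppose that $y^k\to x$, where $y^k$ is stationary for data $(\lambda_k,\epsilon_k,b_k)$ as in the statement. For large $k$, both (10) and (12) apply, so $Q_{\lambda_k}(y^k)/\lambda_k\to\rho(x)$. The gradient of $\Psi$ is orthogonal to $\ker A$. Hence some $p^k\in\partial\|y^k\|_1$ satisfies
$$\langle p^k,h\rangle=\frac{Q_{\lambda_k}(y^k)}{\lambda_k}\,\frac{\langle y^k,h\rangle}{\|y^k\|_2}\longrightarrow\frac{\langle x,h\rangle}{\theta(x)}.$$
Eventually $p^k=\operatorname{sign}(x)$ on $S$, so $\langle p^k,h\rangle\le\langle\operatorname{sign}(x),h\rangle+\|h_{S^c}\|_1$. In the limit this contradicts the choice of $h$.

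For (iii), (9) gives $\beta(x)=\max_{j\in S}\big|1-|x_j|/\theta(x)\big|/(\nu_\infty-1)$. The numerator is at most $\max\{1,\kappa(x)-1\}$, and it equals $\kappa(x)-1$ if $\kappa(x)\ge2$. Since $\nu_\infty>2$, parts (i) and (ii) apply with a smaller $\delta$. ∎

### 4.3 Global minimizers

Rahimi et al. observed that, without the ball constraint, the optimal value is at most the infimum of $\rho$ on $\ker A$ [10, Proposition 1]. Part (i) below is a quantitative form of this observation, combined with Lemma 2. Parts (ii) and (iii) show that it is sharp.

**Theorem 2.** *Given $\delta\in(0,1)$, put $\nu:=\nu_2+\delta$. There are positive constants $L,\tau,c,C$ such that the following hold whenever $0<\|x\|_2\le d$.*

*(i) Let $n\ge Cm$, let the $\omega_i\in[0,\sigma]$ be arbitrary, and let $\|Ax-b\|_2\le\epsilon$. Every global minimizer $y$ of (2) or (3) satisfies $\rho(y)\le\nu+\|x\|_1/d$. The vector $x$ is not a global minimizer of either problem if*
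$$\rho(x)>\nu\quad\text{and}\quad d>\Big(1+\frac{2\nu^2}{\rho(x)^2-\nu^2}\Big)\|x\|_2.$$

*In (ii) and (iii), let $\epsilon=0$ and $b=Ax$, let $A$ be $(s,\tau)$-regular, and let $x$ have a $(0,L)$-clustered support of size at most $s$.*

*(ii) If $\rho(x)\le\nu_2-\delta$ and $\|x\|_\infty\le\|x\|_1/2$, then $x$ is the unique global minimizer of (2), however large $d$ is.*

*(iii) If $\kappa(x)\le\nu_\infty-\delta$ and $d\le(1+c/\rho(x)^2)\|x\|_2$, then $x$ is the unique global minimizer of (2).*

*Proof.* Write $a=\|x\|_1$, $r=\|x\|_2$ and $\rho=a/r$.

(i) Lemma 2 gives $h\in\ker A$ with $\|h\|_1=1$ and $\|h\|_2\ge1/\nu$. We may assume $\langle x,h\rangle\ge0$. Choose $t\ge0$ so that $z:=x+th$ has Euclidean norm $d$. Then $z$ is feasible, $\|z\|_1\le a+t$ and $d^2\ge r^2+t^2/\nu^2$. In particular, $\rho(z)\le\nu+a/d$.

Suppose that $\rho>\nu$ and $d$ exceeds the stated bound, and put $t_0:=2a\nu^2/(\rho^2-\nu^2)$. If $t>t_0$, then $(a+t)^2<\rho^2(r^2+t^2/\nu^2)\le\rho^2d^2$. If $t\le t_0$, then $a+t\le a+t_0<\rho d$. In both cases $\rho(z)<\rho$. The claims for (3) follow because $Q_\lambda(y)\ge\lambda\rho(y)$, with equality at feasible points of (2).

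(ii) Let $0\ne h\in\ker A$ and let $t_1,\dots,t_p$ be the support of $x$. Take $\mu_i$ from Lemma 5, with a small $\eta$ to be fixed below. By (9) and (15), $\nu_\infty|h_{t_i}|\le\mu_i$. Put
$$z_i:=\operatorname{sign}(x_{t_i})h_{t_i},\qquad u_i:=\min\{|x_{t_i}|,(-z_i)_+\},\qquad e_i:=\mu_i-2u_i\ge0.$$
With $c_1:=1/2-1/\nu_\infty>0$ and $\eta\le c_1$, (14) gives
$$G:=\|x+h\|_1-a=\|h\|_1-2\sum_iu_i\ge c_1\|h\|_1,\qquad\sum_ie_i\le(1+\eta/c_1)G.\tag{20}$$
Let $\xi:=\rho/\nu_2\le1-\delta/\nu_2$. By (16),
$$\rho^2\|x+h\|_2^2-a^2\le\sum_i\big(2\rho^2|x_{t_i}|z_i+\xi^2(e_i+2u_i)^2\big).$$

We claim that the $i$-th term is at most $\xi(2ae_i+e_i^2)$. If $z_i\ge0$, then $u_i=0$ and
$$2\rho^2|x_{t_i}|z_i\le2\rho^2re_i/\nu_\infty\le2a\xi e_i.$$
If $z_i<0$, we use $z_i\le-u_i$, $u_i\le|x_{t_i}|\le a/2$ and $\rho^2\ge a/\|x\|_\infty\ge2$. These give $2\rho^2|x_{t_i}|z_i+4u_i^2\le0$ and $4e_iu_i\le2ae_i$. The claim follows in both cases.

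Summing and using (20), we find
$$\rho^2\|x+h\|_2^2-a^2\le\xi(1+\eta/c_1)^2(2aG+G^2)<2aG+G^2=\|x+h\|_1^2-a^2,$$
provided $\eta$ is small in terms of $F$ and $\delta$. Thus $\rho(x+h)>\rho$.

(iii) The bound $G\ge c_1\|h\|_1$ in (20) did not use the assumptions of (ii) on the amplitudes. If $x+h$ is feasible and $\rho(x+h)\le\rho$, then
$$c_1\|h\|_1\le G\le\rho(d-r)\le c\,\theta(x).$$
For small $c$, Theorem 1 forces $h=0$. ∎

The condition $\|x\|_\infty\le\|x\|_1/2$ excludes only signals with $\rho(x)<2$. Part (ii) is not vacuous for any $F>2$ and small $\delta$, because $\nu_2^2>2$.

The value $F=2$ is a true transition. For $F\le2$, orthogonality of the cosines on $[0,\pi]$ gives $\mathbb E\|Ah\|_2^2\ge\|h\|_2^2/4$. The proof of Lemma 1, with $\tau<1/6$, then shows that $\rho>3\sqrt s$ on $\ker A\setminus\{0\}$. So for $F\le2$ every $s$-sparse vector is a global minimizer, by [12, Theorem 4.1].

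## 5. Convergence of PPGA to the ground truth

By Theorem 2, a global solver for (3) with large $d$ misses every signal whose ratio is well above $\nu_2$. We now show that PPGA finds the correct local minimizer nevertheless.

For $x$ with a clustered support $S$, let $S_1$ consist of one index of largest modulus from each cluster, and put
$$w(x):=\|x_{S\setminus S_1}\|_1.$$
Smallness of $w(x)/\theta(x)$ expresses high dynamic range inside the clusters. For isolated spikes, $w(x)=0$.

**Theorem 3.** *Given $W\ge0$ and $\delta\in(0,1)$, there are positive constants $L,\tau,c,C$ such that the following holds. Let $A$ be $(s,\tau)$-regular. Let $x$ have a $(W,L)$-clustered support of size at most $s$, with $\beta(x)\le1-\delta$. Suppose that*
$$\|Ax-b\|_2\le\epsilon,\quad d\ge2\|x\|_2,\quad w(x)+\sqrt s\,\epsilon+s\lambda\le c\,\theta(x),\quad\frac1{\overline\alpha}\ge\|A\|_2^2+\frac{4\lambda}{\theta(x)}.\tag{21}$$
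*Then PPGA, started from any solution $x^0$ of (1), converges to a point $x^\star$ with*
$$\|x^\star-x\|_1\le C(\sqrt s\,\epsilon+s\lambda).\tag{22}$$

The bound (22) does not contain $w(x)$, so the weak entries are also recovered as $\epsilon,\lambda\to0$. Theorem 1(ii) shows that the threshold $1$ for $\beta(x)$ cannot be raised by any choice of $\lambda$ or of the initial point.

*Proof.* Take $c_0,C_0$ from Lemma 6, with $\delta$ replaced by $\min\{\delta,1-1/(\nu_\infty-1)\}$. Write $\theta=\theta(x)$, $\rho=\rho(x)$, $r=\|x\|_2\ge\theta$ and $h^k=x^k-x$.

Since $\langle v(x),x\rangle=0$, inequality (18) with $h=x$ gives $C_0\sqrt s\,\|Ax\|_2\ge c_0\theta$. For small $c$ this implies $\|Ax\|_2>2\epsilon$. Hence $\|b\|_2>\epsilon$, as Proposition 2 requires.

*Step 1: growth around $x$.* Define $N(y):=\|y\|_1-\rho\|y\|_2+\Psi(y)/\lambda$, so that
$$Q_\lambda(y)=\lambda\big(\rho+N(y)/\|y\|_2\big).$$
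For $y=x+h$ we have $\|Ah\|_2\le2\epsilon+\sqrt{2\Psi(y)}$ and $C_0\sqrt{2s\Psi(y)}\le\Psi(y)/\lambda+C_0^2s\lambda/2$. Hence (5) and (18) give
$$N(x+h)\ge c_0\|h\|_1-\frac{\|h\|_2^2}{2\theta}-E,\qquad E:=2C_0\sqrt s\,\epsilon+\tfrac12C_0^2s\lambda.\tag{23}$$

*Step 2: the initial point.* From $\|x^0\|_1\le\|x\|_1$ we get
$$\langle\operatorname{sign}(x_{S_1}),h^0\rangle+\|h^0_{S_1^c}\|_1\le2w(x).$$
The clusters of $S_1$ are single points. By (9), inequality (18) applies to $S_1$ and $\operatorname{sign}(x_{S_1})$. Therefore
$$c_0\|h^0\|_1\le2w(x)+2C_0\sqrt s\,\epsilon.$$
Next, $\Psi(x^0)=0$ and $\|x^0\|_2\ge r+\langle x,h^0\rangle/r$. Also $\kappa(x)\le1+B$ by (8). Thus
$$N(x^0)\le-\langle x,h^0\rangle/\theta\le(1+B)\|h^0\|_1=:E_0.$$
By (21), we can choose $c$ so small that
$$\|h^0\|_1\le c_0\theta/4,\qquad E+2E_0\le c_0^2\theta/8.\tag{24}$$
In particular, $r/2\le\|x^0\|_2<d$.

*Step 3: the iterates stay near $x$.* We prove by induction that $\|h^k\|_1\le c_0\theta/4$. Multiply (11) by $\|x^{k+1}\|_2/\lambda$, and use $Q_\lambda(x^k)\le Q_\lambda(x^0)$ and (21). This gives
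$$N(x^{k+1})+\frac2\theta\|h^{k+1}-h^k\|_2^2\le\frac{\|x^{k+1}\|_2}{\|x^0\|_2}E_0\le2E_0+\frac{c_0}4\|h^{k+1}\|_1.$$

If $\|h^{k+1}\|_2>c_0\theta/2$, then $\|h^{k+1}-h^k\|_2\ge\|h^{k+1}\|_2/2$. The quadratic term on the left then dominates the one in (23). Otherwise, $\|h^{k+1}\|_2^2/(2\theta)\le(c_0/4)\|h^{k+1}\|_1$. In both cases (23) yields
$$\tfrac12c_0\|h^{k+1}\|_1\le E+2E_0,$$
and (24) completes the induction.

*Step 4: the limit.* By Proposition 2, the iterates converge to a stationary point $x^\star=x+h$. We have $\|h\|_1\le c_0\theta/4\le r/4$, so $\|x^\star\|_2\le5r/4<d$. The angle $\phi$ between $x$ and $x^\star$ is acute, and $\sin\phi\le\|h\|_2/r\le1/4$. By (12),
$$N(x^\star)\le\rho\|x^\star\|_2\Big(\frac1{\cos\phi}-1\Big)=\frac{\rho\|x^\star\|_2\sin^2\phi}{\cos\phi\,(1+\cos\phi)}\le\frac{\|h\|_2^2}\theta.$$
Together with (23), this gives
$$c_0\|h\|_1\le E+\frac{3\|h\|_2^2}{2\theta}\le E+\frac{3c_0}8\|h\|_1.$$
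Thus $\|h\|_1\le2E/c_0$, which is (22). ∎

## 6. Applications

### 6.1 The resolution limit

Let $\kappa(x)\le2$. For a cluster $\{t,t'\}$ with $|x_t|\ge|x_{t'}|$, define
$$\Delta_*(t,t'):=\frac F{2\pi}\arccos\Big(\operatorname{sign}(x_tx_{t'})\Big(1-\frac{|x_t|}{\theta(x)}\Big)\Big).$$

**Theorem 4.** *Given $W\ge1$ and $\delta\in(0,1)$, there are positive constants $L,c,C$ with the following property. Let $m\ge Cs\log(en)\log^2(es)$. Consider the signals $x$ with $\kappa(x)\le2$ and $w(x)\le c\,\theta(x)$ whose support is $(W,L)$-clustered, has size at most $s$, lies in $[Cm,n-Cm]$, and has clusters of one or two points. With probability at least $1-2e^{-m/(Cs)}$, the following hold for all such $x$.*

*(i) If every two-point cluster satisfies $|t-t'|\ge\Delta_*(t,t')+\delta$ and (21) holds, then PPGA, started from a solution of (1), converges to a point satisfying (22).*

*(ii) If some cluster satisfies $|t-t'|\le\Delta_*(t,t')-1-\delta$, then the conclusions of Theorem 1(ii) hold for every $d>\|x\|_2$. In particular, the limits of PPGA stay away from $x$ uniformly in $\lambda$ and $\epsilon$.*

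*(iii) For $\epsilon=0$ and $b=Ax$, problem (1) recovers $x$ if every cluster with opposite signs has $|t-t'|>F/2$. It fails if one such cluster has $|t-t'|<F/2-1$.*

*Proof.* We work on the event of Lemma 1. Since $\kappa(x)\le2$, all entries of $v(x)$ lie in $[-1,1]$. By (9), one-point clusters contribute at most $1/(\nu_\infty-1)<1$ to $\beta(x)$.

For a two-point cluster $T=\{t,t'\}$, let $\tilde v:=(v(x)_t,\operatorname{sign}x_{t'})$. Then $\Delta_*(\tilde v)=\Delta_*(t,t')$, and (8) gives
$$|\beta(T,v(x)_T)-\beta(T,\tilde v)|\le Bc.$$
The configurations $(|t-t'|,\tilde v)$ satisfying the inequality in (i) form a compact set, as do those satisfying the inequality in (ii). By Proposition 4 and continuity, there is $\delta'>0$ such that $\beta(T,\tilde v)\le1-2\delta'$ on the first set and $\beta(T,\tilde v)\ge1+2\delta'$ on the second. Take $c\le\delta'/B$. Then Theorem 3 gives (i), and Theorem 1 gives (ii).

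Part (iii) follows in the same way from Lemma 6 with $v=\operatorname{sign}(x)$. In that case $\Delta_*(v)=F/2$ for opposite signs and $\Delta_*(v)=0$ for equal signs, and only finitely many configurations occur. ∎

The obstruction at distance $F/2$ in (iii) is known for continuous measures [6]; we include it for comparison. A certificate for (1) must swing from $1$ to $-1$ between two opposite spikes. A certificate for $\ell_1/\ell_2$ only has to swing from $1-|x_t|/\theta(x)$ to $-1$. Three consequences illustrate the difference.

First, suppose that all strong entries have the same modulus. Then $1\le|x_t|/\theta(x)\le1+c$, so $\Delta_*=F/4+O(cF)$ for both signs of the weak entry. The resolution limit in the worst case over signs is therefore halved. For $F=15$, weak spikes of opposite sign at distance $4$, $5$ or $6$ defeat (1), and PPGA recovers them starting from that incorrect solution.

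Second, the gain can be of order $F$. Take one strong entry of modulus $2$ and $p$ strong entries of modulus $1$. As $p\to\infty$, the first has $|x_t|/\theta(x)\uparrow2$, so $\Delta_*\to0$ for a weak neighbor of opposite sign. For every $F$, and $p$ large enough, PPGA thus resolves a sufficiently weak such neighbor at distance $1$.

Third, there is a price. For equal signs, $\Delta_*$ is positive, whereas (1) needs no separation inside the pair.

### 6.2 The standard test signals

The experiments in [11, 16] use amplitudes $\pm10^{DU}$, where $U$ is uniform on $[0,1]$ and $D>0$ controls the dynamic range. Those in [10] use standard Gaussian amplitudes.

**Corollary 1.** *Let $s\to\infty$, $s^2=o(n)$, $m=o(n)$ and $m/(s\log n\log^2s)\to\infty$. Let $x$ have a uniformly random support of size $s$ and independent amplitudes, and let $\epsilon=0$ and $b=Ax$. With probability tending to one, $x$ is the unique solution of (1), and the following hold.*

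*(i) For amplitudes $\pm10^{DU}$ with any fixed $D>0$, $x$ is a strict local minimizer of (2), and (21) implies (22). However, $x$ is not a global minimizer if $d\ge(1+C/s)\|x\|_2$, where $C=C(F,D)$.*

*(ii) For Gaussian amplitudes and $d>\|x\|_2$, $x$ is not a stationary point of (2). PPGA starts exactly at $x$, but its limit lies outside a neighborhood of $x$ that is independent of $\lambda$.*

*Proof.* Fix $L,\tau,C$. With probability tending to one, the support is $(0,L)$-clustered, the largest entry lies in $[Cm,n-Cm]$, and $A$ is $(s,\tau)$-regular. The claim about (1) then follows from Lemma 6 and (9).

In case (i), put $R=10^D$. By the law of large numbers, and since $\|x\|_\infty\to R$,
$$\kappa(x)\to\frac{2R}{R+1}<2<\nu_\infty,\qquad\frac{\rho(x)^2}s\to\frac{2(R-1)}{(R+1)\log R}$$
in probability. Theorems 1, 2 and 3 give the assertions.

In case (ii), $\kappa(x)/\sqrt{\log s}\to2/\sqrt\pi$ in probability, and Theorem 1 applies. ∎

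The growth of $\kappa$ in (ii) is slow, so this failure need not be visible at small sparsity levels.

The failure of global optimality, on the other hand, can be checked at the size used in [16]. Take $n=1024$, $F=5$, $\lambda=10^{-3}$, $\epsilon=0$ and $d=10^7$, with any $m$ and any frequencies in $[0,\sigma]$. Let $g_j=(-1)^j\Phi_{\pi/2}(j)$, and let $h\in\mathbb R^n$ be a translate of the sequence $u$ in (13) with $N=500$. Then $\|h\|_1\le1$, and the five central entries give $\|h\|_2\ge0.405$. By (13) and $4^N/\binom{2N}N\le2\sqrt N$,
$$\|Ah\|_2\le\tfrac14\cdot2\sqrt{500}\,\cos^{1000}(\pi/20)<5\cdot10^{-5}.$$

Every test signal with $D=1$ and $s\le22$ has $\|x\|_1\le220$. Choose the sign of $h$ so that $\langle x,h\rangle\ge0$. With $b=Ax$,
$$Q_\lambda(x+2200h)\le\frac{2420\lambda+\frac12(0.11)^2}{0.405\cdot2200}<2.73\lambda.$$
Hence every global minimizer of (3) has ratio below $2.73$. The test signals typically have $\rho(x)\approx\sqrt{0.71s}$, which exceeds $3.1$ for $s\ge14$.

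## 7. Conclusions

For oversampled DCT matrices with $F>2$, the success of $\ell_1/\ell_2$ recovery is a local phenomenon. Global minimization recovers only signals of bounded ratio, unless the radius $d$ matches the norm of the signal very accurately. Local recovery of clustered signals is governed by the sharp criterion $\beta(x)<1$. At high dynamic range, PPGA attains this criterion from the $\ell_1$ solution and resolves spikes that $\ell_1$ minimization cannot.

Two limitations remain. The separation between clusters and the constant in the number of measurements come from compactness arguments and are not explicit. In addition, Theorem 3 requires the weak entries to have small total mass, and we have not determined what PPGA does when a cluster contains several entries of comparable size.
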